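\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\type}{\operatorname{type}}
\newcommand{\msg}{\mathsf{m}}

\title{A Sharp Threshold for Influence Estimation\\ by Message Passing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can the expected final size of a cascade be found by passing messages, with no simulation? Dynamic message passing does this exactly on trees, and loop corrections, spectral bounds and graph neural networks aim to do it on graphs with loops. We study worst-case guarantees for all schemes that ignore node labels and exchange arbitrary messages, for any number of rounds, between $k$-tuples of regions of radius $r$. Consider the \emph{independent cascade} model on undirected graphs of maximum degree $\Delta\ge3$, with a common transmission probability $b\in(0,1)$. If $b<1/(\Delta-1)$, constant $k$ and $r$ give any fixed relative accuracy. We prove that if $b>1/(\Delta-1)$, then for every $\gamma>0$ there are two $n$-node graphs on which one seed has influence $\Omega(n)$ and at most $n^{\gamma}$, respectively, and on which every scheme with $k\le c\log n$ and $r\le n^{c}$ returns the same answer. Here $c>0$ depends on $\Delta,b,\gamma$. The result is unconditional, and a constant number of Monte-Carlo runs tells the two graphs apart. For the directed \emph{linear threshold} model with random seeds and $k\le c\log n$, we show that such schemes can misplace the seed density that triggers a global cascade by a factor $n^{\Omega(1/k)}$. For $k$ above an absolute constant, we give a scheme that matches this exponent up to a constant, with an extra polylogarithmic factor, on networks where each node has polynomially many minimal activating sets.
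\end{abstract}

\section{Introduction}

The expected number of nodes reached from a set of seeds, called its \emph{influence}, is the basic quantity in the study of epidemics and viral marketing on networks \cite{kkt}. Computing it exactly is \#P-hard \cite{cww}, so it is usually estimated by repeated simulation. Lokhov and Saad \cite{ls} proposed to replace the simulations by one run of \emph{dynamic message passing} (DMP). They proved that in the Independent Cascade (IC) model DMP is exact on trees and gives an upper bound on every graph, and they found it very accurate on real networks with many short loops. A natural hope is that the remaining error can be removed by better equations: one treats the loops up to some length exactly, or tracks correlations between several nodes, or learns the update rule from data. Is there a refinement of this kind that is reliable on every network?

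In this paper we answer the question for all such refinements at once. A scheme of \emph{order} $k$ and \emph{range} $r$ attaches a message to every $k$-tuple of regions of radius $r$. Its update rules, message sizes and running time are unrestricted. The only requirement is that it does not use the names of the nodes. DMP has order $2$ and range $0$.

For the IC model on undirected graphs of maximum degree $\Delta$, with a common transmission probability $b<1$, the answer changes at the epidemic threshold $b_c=1/(\Delta-1)$ of the regular tree (Theorem~\ref{th:ic}). Below $b_c$, a local computation gives any desired relative accuracy; this direction is elementary. Our main result is that at every $b\in(b_c,1)$, schemes of order $c\log n$ and range $n^c$ cannot distinguish a network on which one seed reaches a constant fraction of all nodes in expectation from one on which it reaches at most $n^{\gamma}$. As soon as the parameters allow a large outbreak, the worst-case approximation factor of these schemes is therefore essentially that of guessing $\sqrt n$. Simulation has no difficulty with the same instances, and no complexity assumption is involved.

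We also treat the Linear Threshold (LT) model, for which DMP is not even a one-sided bound \cite{sm,ls}. On directed networks with random seeds, schemes of order $k\le c\log n$ can be wrong over a whole interval of seed densities, whose endpoints differ by a factor $n^{\Omega(1/k)}$. A new scheme shows that $1/k$ is the right order of the exponent for networks whose nodes have polynomially many minimal activating sets (Theorem~\ref{th:lt}).

\section{Related work}

\subsection{Sampling methods}
Averaging $O(\delta^{-2})$ simulations estimates the influence within $\delta n$ with high constant probability, on every network. Even the probability of reaching one given node, however small, has a fully polynomial randomized approximation scheme \cite{ffg}. The obstruction found here is thus specific to message passing.

\subsection{Analytical methods}
Upper bounds on the spread have been derived from message passing \cite{kn,ls}, non-backtracking walks \cite{akl} and spectral radii \cite{lsv}. Corrections for short loops were developed in \cite{cn} and applied to cascades in \cite{why}; see \cite{pk} for a recent framework for IC estimators. Cascade conditions for threshold models are reviewed in \cite{gp}. It is known that plain message passing cannot tell a graph from its covers \cite{ahd}. Such examples are aimed at one set of equations, and a scheme that can count cycles tells them apart. We are not aware of an earlier inapproximability result for influence that applies to every fixed order. The shape of Theorem~\ref{th:ic} recalls the hard-core model, where efficient approximation stops at the uniqueness threshold of the tree \cite{weitz,sly}. There the hardness is conditional and affects randomized algorithms too.

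\subsection{Additional related work}
Schemes of range $0$ are those bounded by the Weisfeiler--Leman algorithm. Our indistinguishable networks use the parity construction of Cai, F\"urer and Immerman \cite{cfi}. The proof of Lemma~\ref{lem:lift} adapts the bijection argument of \cite{hella} and the local consistency of expanding linear systems \cite{bsw,sch} to regions. Atserias and Dawar \cite{ad} used these tools to prove inapproximability of optimization problems. They have also been used to separate exact counts, of homomorphisms \cite{rob} and of perfect matchings \cite{dw}, and our counting of solutions inside a lift is in that spirit. Limits of graph neural networks for other tasks appear in \cite{loukas,nerem}.

For a cascade, the parity construction alone gives little. Deleting the edges at a single place destroys the parity obstruction, so its effect on connection probabilities is exponentially small. We prove that the effect can be kept from being smaller than exponential, at every $b$, and then magnify it at a percolation transition. The scheme for the LT model runs Razborov's approximation method \cite{raz} as an algorithm, with the robust sunflowers of \cite{ross,ckr}.

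\section{Model and Problem Definition}

\subsection{Model}
In the IC model, a newly active node makes one attempt to activate each neighbor. We take an undirected graph on $n$ nodes, with success probability $b$ for every attempt. Declare each edge \emph{live} independently with probability $b$, and call the components of the live edges \emph{clusters}. The final active set has the law of the union of the clusters of the seeds \cite{kkt}.

In the LT model, the arcs of a directed graph have weights $b_{ji}\geq0$ with $\sum_j b_{ji}\le1$. Node $i$ has a threshold $\theta_i\in(0,1]$, and it activates once its active in-neighbors have total weight at least $\theta_i$. A set of in-neighbors with that much weight is an \emph{activating set}. The stochastic version in \cite{ls} performs each activation with a probability $\eta_i$ per step. If all $\eta_i>0$, the final set is the same.

\subsection{Influence function}
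We work at infinite time horizon, and $\sigma$ denotes the expected size of the final active set. For the IC model the seeds are given. For the LT model each node is a seed independently with probability $h$, and we write $\sigma(h)$, with $\sigma(h)=n$ for $h\ge1$. The letters $c,C$ denote positive constants that may change from line to line. For the IC model they may depend on $\Delta$ and $b$.

\subsection{Message-passing schemes}
A \emph{network} is a graph together with all its model parameters and its initial condition. Distances ignore orientation. A \emph{region} of range $r$ is a nonempty list of distinct nodes, all within distance $r$ of the first one. The \emph{type} of a tuple of regions records their lengths, which entries coincide, which entries are joined by edges, and the parameters of these nodes and edges.

A \emph{scheme of order $k$ and range $r$} keeps a message for each $k$-tuple $\mathbf R$ of regions. The initial message $\msg_0(\mathbf R)$ is a function of $\type(\mathbf R)$, and
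\begin{equation}
\msg_{\ell+1}(\mathbf R)=U_\ell\Big(\msg_\ell(\mathbf R),\ \big\{\!\!\big\{\big(\type(\mathbf R,R),\,\msg_\ell(\mathbf R^{1\leftarrow R}),\dots,\msg_\ell(\mathbf R^{k\leftarrow R})\big)\big\}\!\!\big\}_{R}\Big).
\label{eq:scheme}
\end{equation}
Here the multiset runs over all regions $R$ of the network, and $\mathbf R^{j\leftarrow R}$ is $\mathbf R$ with its $j$th entry replaced by $R$. The output $\widehat\sigma$ is a function of the whole sequence of multisets $\{\!\!\{\msg_\ell(\mathbf R)\}\!\!\}_{\mathbf R}$, $\ell=0,1,\dots$. All these functions are arbitrary and may depend on $n$. Two networks are \emph{$(k,r)$-equivalent} if every such scheme gives the same output on both.

This class is large. DMP has order $2$ and range $0$: the pair $(i,j)$ stores the estimates of $p_{i\to j}$ and $p_{j\to i}$. The spectrum of any matrix indexed by regions, with entries determined by types, is available at order $2$ through the traces of its powers. This covers the adjacency, hazard and non-backtracking matrices. The loop corrections of \cite{cn,why}, with their local averages evaluated exactly, have constant order and range proportional to the loop length. Higher-order graph neural networks \cite{morris,maron} and polynomial-size symmetric threshold circuits \cite{and} have constant order and range $0$. The class excludes algorithms that break symmetry through node names or random choices, as simulation does.

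\section{Networks That Message Passing Cannot Tell Apart}

\subsection{Lifts of a template}
Consider a system of linear equations over $\F$, each in one to three variables. For a set $I$ of equations, let $\partial I$ be the set of variables that occur in an odd number of them. The system is \emph{$(w,\lambda)$-expanding} if $|\partial I|\ge\lambda|I|$ whenever $|I|\le w$, where $\lambda>0$ and $w\geq2$. This property does not involve the right-hand side $\tau$, and it is preserved by disjoint unions.

A \emph{template} is a network $B$ in which each vertex $z$ is unmarked, marked by a variable, or marked by an equation. Let $\var(z)$ be the set of variables in its mark. The \emph{lift} $B_\tau$ has a node $(z,\xi)$ for each $\xi\in\F^{\var(z)}$, except that if $z$ is marked by an equation, $\xi$ must satisfy it with right-hand side $\tau$. Nodes $(z,\xi)$ and $(z',\xi')$ are joined if $zz'$ is an edge of $B$ and $\xi,\xi'$ agree on $\var(z)\cap\var(z')$. Parameters are inherited from $B$. All lifts of $B$ have the same number of nodes.

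\begin{lemma}[Equivalence of lifts]\label{lem:lift}
Suppose that the system is $(w,\lambda)$-expanding, that every ball of radius $r$ in $B$ involves at most three variables, and that $3(k+1)\le\lambda w/4$. Then $B_0$ and $B_\tau$ are $(k,r)$-equivalent for every $\tau$.
\end{lemma}

\subsection{A bond whose transmission probability is hidden}
A \emph{bond} is an undirected graph of maximum degree at most $\Delta$ with two terminals of degree one. Its \emph{transmission probability} is the probability that the terminals lie in one cluster. A bond can replace an edge of any graph without changing the degrees of its endpoints.

\begin{lemma}[Hidden gap]\label{lem:gap}
Let $\Delta\ge3$ and $b_c<b<1$. For all large even $K$ and all large $L$ there are a $(K/2,c)$-expanding system, a right-hand side $\tau$, and a template $\Gamma$ with two unmarked terminals, such that:
\begin{enumerate}
\item[(a)] $\Gamma_0$ and $\Gamma_\tau$ are bonds with at most $CKL\log L$ nodes;
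\item[(b)] their transmission probabilities are at most $b_c/4$ and differ by at least $e^{-CK}$;
\item[(c)] if copies of $\Gamma$ with disjoint variables replace edges of an unmarked graph, then every ball of radius less than $L/2$ involves at most three variables.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}. The second is where the cascade meets the linear system. The transmission probability of a lift is a polynomial in the edge probabilities, and one of its coefficients is a nonzero multiple of the number of solutions of the system.

\section{Influence Estimation with Message Passing}

\subsection{The independent cascade model}

\begin{theorem}[Sharp threshold]\label{th:ic}
Fix $\Delta\ge3$ and $b\in(0,1)$, and let $b_c=1/(\Delta-1)$. Consider the IC model with transmission probability $b$ on undirected graphs of maximum degree at most $\Delta$.
\begin{enumerate}
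\item[(i)] Let $b<b_c$. For every $\delta\in(0,1/2)$, a scheme of order $1$ and range $O(\log(1/\delta))$ satisfies $(1-\delta)\sigma\le\widehat\sigma\le\sigma$ for every graph and every seed set.
\item[(ii)] Let $b>b_c$. For every $\gamma>0$ there is $c=c(\Delta,b,\gamma)>0$ such that the following holds for all large $n$. There are $n$-node graphs $G$ and $H$, with one seed each, that are $(k,r)$-equivalent for all $k\le c\log n$ and $r\le n^c$, while
\[
\sigma_G\ge cn\qquad\text{and}\qquad\sigma_H\le n^{\gamma}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:ic}. For part (ii), we replace a random fraction of the edges of a random $\Delta$-regular graph by the bond of Lemma~\ref{lem:gap}. Since $b>b_c$, this fraction can be tuned so that one lift is slightly supercritical and the other slightly subcritical. For $K$ a small multiple of $\log n$, the gap $e^{-CK}$ is far wider than the critical window. The resulting graph is then used as a switch between the seed and a large supercritical graph.

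\begin{corollary}\label{cor}
In the setting of Theorem~\ref{th:ic}(ii), with $\gamma<1$, take any scheme of order at most $c\log n$ and range at most $n^c$.
\begin{enumerate}
\item[(a)] On one of $G,H$ its additive error is $\Omega(n)$, and on one of them it is wrong by a factor $\Omega(n^{(1-\gamma)/2})$.
\item[(b)] If it always returns an upper bound, as DMP does, then it overestimates $\sigma_H$ by a factor $\Omega(n^{1-\gamma})$. If it always returns a lower bound, it underestimates $\sigma_G$ by such a factor.
\end{enumerate}
In contrast, $O(1)$ simulations distinguish $G$ from $H$ with probability at least $0.99$.
\end{corollary}

\begin{proof}
Parts (a) and (b) hold because the output is the same on $G$ and $H$. One simulation reaches $cn/2$ nodes with probability at least $c/2$ on $G$, and with probability $O(n^{\gamma-1})$ on $H$.
\end{proof}

With one seed, $1\le\sigma\le n$, so the constant estimate $\sqrt n$ is always within a factor $\sqrt n$. The exponents in Corollary~\ref{cor} therefore cannot be improved beyond the arbitrarily small loss $\gamma$.

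\subsection{The linear threshold model}
One could ask for less: an estimate that is correct for some nearby value of the parameters. In the LT model, say that a scheme has \emph{distortion} $R\geq1$ at tolerance $\delta$ if, at every seed density $h$,
\begin{equation}
\sigma(h)-\delta n\ \le\ \widehat\sigma\ \le\ \sigma(Rh)+1 .
\label{eq:distortion}
\end{equation}
Such a scheme locates a sharp onset of global cascades within a factor $R$.

\begin{theorem}[Order versus distortion]\label{th:lt}
There are absolute constants $c,C>0$ such that the following holds for all large $n$.
\begin{enumerate}
\item[(i)] Let $1\le k\le c\log n$. There are directed $n$-node LT networks $G,H$ and densities with $h_2/h_1\ge n^{c/k}$ such that
\[
\sigma_G(h)=n-o(n)\ \text{ for }h\ge h_1,\qquad \sigma_H(h)=o(n)\ \text{ for }h\le h_2,
\]
while $G$ and $H$ are $(k,r)$-equivalent at every density $h$, for all $r\le n^c$. Each of their nodes has at most $n$ minimal activating sets. Hence no scheme of order $k$ and range at most $n^c$ has distortion $n^{c/k}$ at tolerance $1/4$ on such networks.
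\item[(ii)] Let $k\ge C$, $D\ge1$ and $\delta\in(0,1)$. On LT networks in which each node has at most $n^D$ minimal activating sets, a scheme of order $k$ and range $0$ has distortion at most $C\delta^{-1}k^2(\log n)\,n^{CD/k}$ at tolerance $\delta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lt}. Part (ii) covers all networks of bounded in-degree, and bootstrap percolation with a fixed threshold on arbitrary graphs.

\section{Conclusions}
For the IC model on graphs of bounded degree with $b<1$, message passing of fixed order and range has worst-case guarantees below the tree threshold and essentially none above it. Any explanation of its practical success in the supercritical regime must therefore use further properties of the network or of the seeds. An estimator that works on all networks must break symmetry, or have at least logarithmic order, or have polynomial range.

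Several questions remain. We do not treat the point $b=b_c$, and we do not know whether order $O(\log n)$ suffices above it. The graphs in Theorem~\ref{th:ic}(ii) are built for the given value of $b$. The theorem therefore does not exclude a scheme of fixed order that is correct after a small change of $b$, although Theorem~\ref{th:lt} excludes the analogous guarantee in the LT model. Finally, our lower bounds say nothing about deterministic algorithms that use node names.

\appendix

\section{Proof of Theorem \ref{th:lt}}\label{app:lt}

\begin{proof}[Proof of part (i)]
\emph{The system.} Take $K$ variables and $M=13K$ equations, each on three distinct random variables. The probability that some $j$ equations cover fewer than $7j/4$ variables is at most
\[
\binom{13K}{j}\binom{K}{\lfloor 7j/4\rfloor}\Big(\frac{7j}{4K}\Big)^{3j}\le\big(C(j/K)^{1/4}\big)^j .
\]
The sum over $1\le j\le\alpha K$ is less than one for a small constant $\alpha$. If $j$ equations cover at least $7j/4$ variables, at least $j/2$ of these occur exactly once. So an $(\alpha K,1/2)$-expanding system exists. For a random $\tau$, a fixed assignment violates fewer than $M/3$ equations with probability at most $e^{-M/18}<2^{-K}$. Fix $\tau$ such that every assignment violates at least $M/3$ equations. Let $d_x$ be the number of equations containing $x$, so $\sum_x d_x=3M$, and discard the variables with $d_x=0$. Take $K=Ck$, with $C$ large enough for Lemma~\ref{lem:lift}.

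\emph{The template.} Let $N=\lceil n^{1/10}\rceil$, $\mu=\lceil n^{1/4}\rceil$ and $L=2\lfloor n^{c}\rfloor+1$. For small $c$ we have $2^{288M}\le N$. A node of in-degree $d$ in a lift gets weights $1/d$, and threshold $1/d$ (an OR node) or $1$ (an AND node). One \emph{tester} consists of the following gates.
\begin{itemize}
\item For each variable $x$: $d_x$ \emph{collectors}, each the OR of $\mu$ private \emph{inputs}, and one \emph{literal}, the AND of these collectors. All are marked by $x$. Inputs have no in-neighbors.
\item For each equation: a \emph{tuple} gate marked by it, which is the AND of its three literals, followed by an unmarked OR gate.
\item An unmarked output gate, the AND of these $M$ OR gates.
\end{itemize}
Take $N$ testers with disjoint variables and a \emph{root}, the OR of their outputs. Replace each arc between gates by a directed path through $2L$ OR nodes, the first $L$ marked like its tail and the last $L$ like its head. Finally add \emph{followers}, whose only in-neighbor is the root, until a lift has $n$ nodes. In-degrees in a lift depend only on the template vertex.

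A ball of radius $r\le n^c$ either has a single mark or lies within one path, so it involves at most three variables. By Lemma~\ref{lem:lift}, the lifts $G$ with right-hand side $0$ and $H$ with right-hand side $\tau$ in every tester are $(k,r)$-equivalent. For small $c$, a lift has at most $n^{1/8}$ gates and path nodes, and at most $n^{2/5}$ inputs.

\emph{The influence.} Put $z_1=N^{-10/(31M)}$, $z_2=N^{-10/(32M)}$, $h_1=2z_1/\mu$ and $h_2=z_2/\mu$. Then $h_2/h_1\ge N^{1/(200M)}\ge n^{c/k}$. Collectors receive a seeded input independently, with probability $1-(1-h)^\mu$. This is at least $z_1$ for $h\ge h_1$, and at most $z_2$ for $h\le h_2$.

In $G$ the zero assignment is a solution, and its $3M$ collectors activate the tester. For $h\ge h_1$ the root therefore fails to activate with probability at most $\exp(-Nz_1^{3M})=\exp(-N^{1/31})$. So $\sigma_G(h)=n-o(n)$.

In $H$, let $h\le h_2\le n^{-1/4}$. With probability $1-o(1)$ no gate or path node is a seed. If a tester then activates, each of its equations has a satisfying triple of active literals, so each variable has an active value. Choose one active value per variable. This assignment satisfies every equation that avoids the variables with two active values. Hence these variables have $\sum d_x\ge M/3$, and at least $10M/3$ of the tester's $6M$ collectors have a seeded input. The probability that this happens in some tester is at most
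\[
N\,2^{6M}z_2^{10M/3}=2^{6M}N^{-1/24}\le N^{-1/48}.
\]
So the root stays inactive with probability $1-o(1)$, and $\sigma_H(h)=o(n)$. At density $h_1$, no common output can satisfy \eqref{eq:distortion} on both networks with $R\le h_2/h_1$ and $\delta=1/4$.
\end{proof}

\begin{proof}[Proof of part (ii)]
Let $s\ge2$ be an integer, and put
\[
\rho=\tfrac{\delta}{4}\,n^{-(2D+12)/s},\qquad \kappa=h/\rho,\qquad j_0=\lceil Cs\log n\rceil,\qquad h'=j_0s\kappa .
\]
If $h'\ge1$, output $n$. Otherwise we proceed as follows.

\emph{The scheme.} A \emph{family} $W$ is a collection of node sets of size at most $s$, closed under taking supersets of size at most $s$. For $S\notin W$ with $|S|\le s$, let $\mathcal M(S)$ consist of the minimal sets $T$, disjoint from $S$, with $S\cup T\in W$. Call $S$ \emph{heavy} if $\sum_{T\in\mathcal M(S)}\kappa^{|T|}\ge1$. To \emph{close} $W$, add all maximal heavy sets and their supersets, and repeat until no set is heavy. Let $W_i^0$ be the closure of $\{S:i\in S\}$, and let $W_i^{t+1}$ be the closure of
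\[
W_i^t\ \cup\ \Big\{S:\ \sum_{j:\,S\in W_j^t}b_{ji}\ge\theta_i\Big\}.
\]
The output is $\widehat\sigma=|\{i:\emptyset\in W_i^n\}|$. Every step is a count or a sum over tuples of $O(s)$ nodes, so the scheme has order $O(s)$ and range $0$. We prove \eqref{eq:distortion} with $R=h'/h$; taking $s$ proportional to $k$ then gives the theorem.

\emph{Upper inequality.} Call a distribution $\nu$ on sets \emph{spread} if $\nu(T\supseteq A)\le\kappa^{|A|}$ for all $A$. If $S$ is a maximal heavy set, then $\nu(T)\propto\kappa^{|T|}$ on $\mathcal M(S)$ is spread. Indeed, let $A\ne\emptyset$ be contained in some $T\in\mathcal M(S)$. If $S\cup A\in W$, only $T=A$ is possible. Otherwise $T\setminus A\in\mathcal M(S\cup A)$ for every such $T$, and $S\cup A$ is not heavy.

Let $Y$ be a random node set of density $s\kappa$, and $X=\sum_T\nu(T)(s\kappa)^{-|T|}\mathbf 1[T\subseteq Y]$. Then $\E X=1$ and
\[
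\E X^2=\E_{T,T'\sim\nu}(s\kappa)^{-|T\cap T'|}\le\E_{T\sim\nu}\sum_{A\subseteq T}s^{-|A|}\le e .
\]
So $Y$ contains a member of $\mathcal M(S)$ with probability at least $1/e$. A seed set of density $h'$ dominates the union of $j_0$ independent copies of $Y$. Thus it contains $S$ but no member of the current family with probability at most $(1-1/e)^{j_0}\le n^{-2s-5}$.

At most $n^{2s+4}$ heavy sets are added in total. Outside an event of probability $1/n$, induction therefore shows that $i$ is active at time $t$ whenever the seed set contains a member of $W_i^t$. Hence $\widehat\sigma\le\sigma(h')+1$.

\emph{Lower inequality.} Call $W$ \emph{saturated} if no $S\notin W$ admits a spread distribution on sets $T$, disjoint from $S$, with $S\cup T\in W$. A closed family is saturated, since such a distribution would give $1\le\sum_{T\in\mathcal M(S)}\kappa^{|T|}$. Intersections of saturated families are clearly saturated.

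A saturated family has at most $\kappa^{-j}$ minimal members of size $j$. Otherwise take a maximal $S$ that lies in more than $\kappa^{-(j-|S|)}$ of them. Then $|S|<j$ and $S\notin W$, and the uniform distribution on these members with $S$ removed is spread, a contradiction. So a seed set of density $h$ contains a minimal member of size greater than $s/2$ with probability at most $2\rho^{s/2}$.

Apply this to every $W_j^t$. Also fix an ordering $j_1,j_2,\dots$ of each minimal activating set, and apply it to all intersections $W_{j_1}^t\cap\dots\cap W_{j_l}^t$. There are at most $n^{D+5}$ families, so the total probability is at most $\delta/2$. Outside this event, if the seed set contains members of two of these families, it contains members of size at most $s/2$, whose union lies in both. Induction on $l$ and $t$ now shows that the seed set contains a member of $W_i^t$ whenever $i$ is active at time $t$.

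The process stops within $n$ steps. If $\emptyset\notin W_i^n$, the seed set contains a member of $W_i^n$ with probability at most $\sum_{j\ge1}\rho^j\le\delta/2$. Hence $\sigma(h)\le\widehat\sigma+\delta n$.
\end{proof}

\section{Proof of Theorem \ref{th:ic}}\label{app:ic}

\begin{proof}[Proof of part (i)]
Let $\mathcal C_i$ be the cluster of $i$. For a seed set $S$,
\[
\sigma=\sum_{i\in S}\E\,\frac{|\mathcal C_i|}{|\mathcal C_i\cap S|}\ \ge\ |S|.
\]
Obtain $\widehat\sigma$ by restricting each expectation to the event $|\mathcal C_i|\le r$. Each term then depends only on the ball of radius $r$ around $i$, which a scheme of order $1$ and range $r$ learns in one round. The cluster is dominated by a branching process with at most $\Delta$ children in the first generation and $\mathrm{Bin}(\Delta-1,b)$ children per individual afterwards. This process is subcritical, so its total size has an exponential tail. Hence $0\le\sigma-\widehat\sigma\le Ce^{-cr}|S|\le Ce^{-cr}\sigma$.
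\end{proof}

For part (ii), fix a constant $\psi\in(0,b_c/4]$ with $b_1:=(1-\psi)b+\psi b^2>b_c$. A \emph{random block} of even size $M$ is built from a uniformly random simple $\Delta$-regular graph on $M$ nodes, its \emph{skeleton}. Each skeleton edge is treated independently. With probability $\psi$ it is subdivided, and the new node is a \emph{port}. Otherwise it is replaced, with probability $\phi$, by a given bond of transmission probability $a$. Averaged over these choices, the skeleton edges transmit independently with probability
\begin{equation}
p(\phi,a)=\psi b^2+(1-\psi)\big((1-\phi)b+\phi a\big).
\label{eq:p}
\end{equation}
The \emph{core} of a block is a cluster with the largest number of ports, computed from the live edges inside the block.

\begin{lemma}[Large cores]\label{lem:core}
Suppose that $p(\phi,a)\ge(1+\epsilon)b_c$ with $0<\epsilon\le1$. With probability at least $1-Ce^{-c\epsilon^3M}$ over the block and its live edges, the core contains at least $c\epsilon^2M$ ports.
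\end{lemma}

The proof is in Appendix~\ref{app:lemmas}. Taking $\phi=0$ and averaging, we obtain for each large even $M$ a fixed \emph{plain block} $P_M$ with at most $\Delta M$ nodes. With probability at least $1-e^{-cM}$ its core contains at least $cM$ ports, and hence a constant fraction of all its ports.

To \emph{join two blocks by $q$ links}, add $q$ edges one at a time, each between uniformly random unused ports of the two blocks. Degrees remain at most $\Delta$. Suppose that the cores contain fractions at least $\rho$ and $\rho'$ of the ports, and that in each block at most half that many ports are ever used. Given the past, each link is then live and joins the two cores with probability at least $b\rho\rho'/4$. So
\begin{equation}
\Pr(\text{no live link joins the two cores})\le\exp(-qb\rho\rho'/4).
\label{eq:links}
\end{equation}

\begin{proof}[Proof of part (ii)]
We may assume $\gamma<1$. Let $c_0>0$ be small. Apply Lemma~\ref{lem:gap} with $L=2\lfloor n^{c_0}\rfloor+1$ and $K=\Theta(c_0\log n)$, where $K$ is large enough for Lemma~\ref{lem:lift} at order $c_0\log n$. Denote the two lifted bonds by $\Gamma^+$ and $\Gamma^-$, so that their transmission probabilities satisfy $a_+>a_-$. Let $g$ be their number of nodes.

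\emph{Tuning.} Let $\bar a=(a_++a_-)/2$. We have $p(0,\bar a)=b_1>b_c$ and $p(1,\bar a)\le b_c/2$. Choose $\phi$ with $p(\phi,\bar a)=b_c$. By \eqref{eq:p}, $(1-\psi)\phi\ge b_1-b_c$. Hence
\[
p(\phi,a_+)\ge(1+\epsilon)b_c,\qquad p(\phi,a_-)\le(1-\epsilon)b_c,\qquad\text{where }\epsilon=\tfrac12(b_1-b_c)e^{-CK}.
\]
Take $c_0$ so small that $g\le n^{\gamma/20}$ and $1/\epsilon\le n^{\gamma/20}$.

\emph{The switch.} Let $M$ be the largest even integer below $n/(3\Delta g)$. Build random blocks $Q^+$ and $Q^-$ of size $M$ from $\Gamma^+$ and $\Gamma^-$, using the same random choices. They have the same set $W$ of ports and at most $\Delta Mg\le n/3$ nodes.

In $Q^-$, counting paths bounds the expected number of skeleton nodes in the cluster of a skeleton node by
\[
1+\sum_{l\ge1}\Delta(\Delta-1)^{l-1}\big((1-\epsilon)b_c\big)^l\le 2/\epsilon .
\]
A cluster with $j\ge1$ skeleton nodes has at most $2\Delta gj$ nodes, and a cluster with none has at most $g$. So the sum of the squared cluster sizes has expectation at most $Cg^2M/\epsilon$.

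Since $\epsilon^3M\to\infty$, Lemma~\ref{lem:core} and the Markov and Chernoff inequalities let us fix the random choices so that $|W|\ge cM$ and:
\begin{enumerate}
\item[(A)] with probability at least $1/2$, the core of $Q^+$ contains a fraction at least $c\epsilon^2$ of $W$;
\item[(B)] in $Q^-$, the cluster of a uniformly random port has expected size at most $Cg^2/\epsilon$.
\end{enumerate}

\emph{The two networks.} Let $q=\lceil C/\epsilon^2\rceil$ with $C$ large. Take a plain \emph{source} block whose size is a large constant multiple of $q$, and a plain \emph{sink} block whose size is the largest even integer below $n/(3\Delta)$. The seed is a uniformly random port of the source. Join the source to $Q^\pm$ by $q$ links, join $Q^\pm$ to the sink by $q$ links, and add isolated nodes to reach $n$. Call the result $G$ for $Q^+$ and $H$ for $Q^-$, with the same random seed and links. The port condition for \eqref{eq:links} holds because $\epsilon^4M\to\infty$.

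The networks $G$ and $H$ are lifts of one template, in which each copy of $\Gamma$ has its own variables. Lemmas~\ref{lem:lift} and \ref{lem:gap}(c) show that they are $(k,r)$-equivalent for all $k\le c_0\log n$ and $r\le n^{c_0}$.

\emph{Influence in $G$.} With probability at least $1/4$, all three cores are as large as stated above. Given this, the seed lies in the core of the source with probability at least $c$. By \eqref{eq:links}, the three cores are then connected with probability at least $1/2$. The core of the sink has at least $cn$ nodes. So $\E\sigma_G\ge cn$, where the expectation is over the seed and the links.

\emph{Influence in $H$.} Let $U$ be the union of the clusters, inside $Q^-$, of the $q$ ports linked to the source. By (B), $\E|U|\le Cqg^2/\epsilon$. Unless $U$ contains one of the $q$ ports linked to the sink, the cascade stays within the source and $U$. These ports are uniform among the remaining ones, so
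\[
\E\sigma_H\le Cq+\E|U|\Big(1+\frac{nq}{|W|-q}\Big)\le\frac{Cq^2g^3}{\epsilon}\le\frac{Cg^3}{\epsilon^5}\le Cn^{2\gamma/5}.
\]

Since $\sigma_G\le n$, we have $\sigma_G\ge cn/2$ with probability at least $c/2$. By Markov's inequality, $\sigma_H>n^\gamma$ has probability $o(1)$. Some choice of the seed and the links therefore satisfies both bounds.
\end{proof}

\section{Proofs of technical lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:lift}]
\emph{Admissible assignments.} For a set $D$ of at most $\lambda w/4$ variables, let $V_D$ be the collection of sets $I$ of equations with $|I|\le w/2$ and $\partial I\subseteq D$. Expansion gives $|I|\le w/4$ for each such $I$. So $V_D$ is a vector space under symmetric difference, and $\partial$ is injective on it. Call $y\in\F^D$ \emph{admissible} if
\[
\sum_{x\in\partial I}y_x=\sum_{f\in I}\tau_f\qquad\text{for all }I\in V_D .
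\]
The empty assignment is admissible, and so is any restriction of an admissible assignment. An admissible $y$ satisfies every equation whose variables lie in $D$.

Moreover, $y$ extends admissibly to any $D'\supseteq D$ of size at most $\lambda w/4$. To see this, regard $y$ as a linear functional on $\F^D\subseteq\F^{D'}$. It agrees with the functional $\partial I\mapsto\sum_{f\in I}\tau_f$ on $\partial V_{D'}$ where both are defined, since $\F^D\cap\partial V_{D'}=\partial V_D$. So the two have a common linear extension.

\emph{Local isomorphisms.} Let $X(z)$ be the set of variables in the ball of radius $r$ around $z$. For an admissible $y$ on $X(z_1)\cup\dots\cup X(z_j)$, where $j\le k+1$, define
\[
\varphi_y(z,\xi)=(z,\ \xi+y|_{\var(z)}).
\]
This is an isomorphism between the subnetworks that $B_0$ and $B_\tau$ induce over the union of the $j$ balls. A path of length at most $r$ that starts over $z_i$ stays over the ball of $z_i$. Hence $\varphi_y$ is a bijection between the regions of $B_0$ and of $B_\tau$ whose first node lies over $z_i$. Call a tuple of regions starting over $z_1,\dots,z_j$ \emph{matched} to its image under any such $\varphi_y$. Matched tuples have the same type, and their corresponding subtuples are matched.

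\emph{Messages.} We show by induction on $\ell$ that matched $k$-tuples $\mathbf R,\mathbf R'$ have the same message $\msg_\ell$. This is clear for $\ell=0$. Suppose they are matched by $y$. For each template vertex $z$, choose an admissible extension $y_z$ of $y$ to $X(z)$, and map the regions that start over $z$ by $\varphi_{y_z}$. This gives a bijection $R\mapsto R'$ between all regions of the two lifts, under which $(\mathbf R,R)$ and $(\mathbf R',R')$ are matched. By induction, the multisets in \eqref{eq:scheme} coincide, and so do the next messages.

Finally, choose one admissible $y$ for each $(z_1,\dots,z_k)$. This pairs all $k$-tuples of $B_0$ with matched $k$-tuples of $B_\tau$. The multisets of messages agree in every round, so the outputs agree.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:core}]
We use the standard exploration of the configuration model; see \cite{np} for much sharper estimates. The pairing of the $\Delta M$ half-edges is simple with probability bounded below \cite{bol80}, so it suffices to bound the failure probability for the pairing. We may assume that $\epsilon^3M$ is large.

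Run $t=\lfloor\epsilon M/18\rfloor$ steps of the following process. If no half-edge is active, touch an untouched node and activate its half-edges. Pair an active half-edge with a uniformly random unpaired half-edge, deactivate both, and touch the node of the partner. If that node was untouched and the new edge transmits, activate its other $\Delta-1$ half-edges. At all times, the active half-edges belong to a single cluster.

At most $2t$ nodes are touched. So the partner belongs to a touched node with probability at most $2t\Delta/(\Delta M-2t)\le\epsilon/6$. Ignoring restarts, which only help, the number of active half-edges changes in each step by an amount in $[-2,\Delta-2]$, with conditional mean at least
\[
-1-\epsilon/6+(1-\epsilon/6)(1+\epsilon)\ge\epsilon/2 .
\]
By the Azuma--Hoeffding inequality, at least $\epsilon t/4$ half-edges are active at the end, except with probability $\exp(-\epsilon^2t/(8\Delta^2))$. Some cluster then has at least $c\epsilon^2M$ skeleton nodes, and so at least $c\epsilon^2M$ transmitting skeleton edges.

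Given the skeleton and the set of transmitting edges, each transmitting edge is a subdivided one independently with probability $\psi b^2/p(\phi,a)\ge\psi b^2$. In that case its port lies in the same cluster. The Chernoff bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gap}]
\emph{Step 1: long bonds.} Take $L$ copies of the plain block $P_M$ from Appendix~\ref{app:ic}, with $M$ an even integer of size $C\log L$. Attach two new terminals to random ports of the first and last copies. Join consecutive copies by $\lfloor cM\rfloor$ links, with $c$ small.

If $C$ is large, all cores are large with probability at least $1/2$. Given this, both terminals are attached to their cores by live edges with probability at least $c$. By \eqref{eq:links}, all consecutive cores are then joined with probability at least $1/2$. Averaging gives a fixed bond with $O(L\log L)$ nodes, with terminals at distance at least $L$, and with transmission probability $x_0\ge c$. Extending it by a path of $0,\dots,4$ edges gives five \emph{cables}, with transmission probabilities $x_0,bx_0,\dots,b^4x_0$.

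\emph{Step 2: the parity template.} Let $Y^+$ be a $2$-connected cubic graph on $K$ vertices in which every set $I$ of at most $K/2$ vertices has at least $c|I|$ boundary edges. A random cubic graph has both properties with high probability \cite{bol88,wor}. Delete one edge $u_0v_0$ to obtain $Y$.

The variables are the edges of $Y$. The equation of a vertex $v$ prescribes the sum of the variables at $v$. Every nonempty proper vertex set has at least two boundary edges in $Y^+$, and loses at most one. So the system is $(K/2,c)$-expanding. It is solvable for right-hand side $0$. Let $\tau$ be the indicator of one vertex; summing all equations shows that there is no solution for $\tau$.

Define a template $\Theta$ with the following vertices: each $v\in V(Y)$, marked by its equation; a vertex $(v,e)$ for each edge $e\ni v$, marked by the variable $e$; and unmarked vertices $s,t$. Its edges join $v$ to $(v,e)$, $(u,e)$ to $(v,e)$ for $e=uv$, $s$ to $u_0$, and $t$ to $v_0$. There are $J\le5K$ edges, and each has at most four lifts. In a lift, $s$ and $t$ have degree $2$, and all other nodes have degree at most $3$. The graph $\Theta+st$ is a subdivision of $Y^+$.

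\emph{Step 3: a coefficient that counts solutions.} Let the lifts of the $j$th edge of $\Theta$ be live independently with probability $x_j$. Write $P_0(\mathbf x)$ and $P_\tau(\mathbf x)$ for the probability that $s$ and $t$ are connected in $\Theta_0$ and $\Theta_\tau$. These are polynomials of degree at most four in each variable. By M\"obius inversion, each is a sum over edge sets $F$ of the lift,
\[
\sum_F\dom(F)\prod_{e\in F}x_{j(e)},\qquad \dom(F)=\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}\,\mathbf 1[s\leftrightarrow t\text{ in }F'],
\]
where $j(e)$ is the index of the edge below $e$. The integer $\dom(F)$ is the signed domination of reliability theory \cite{sc}.

The coefficient of $x_1x_2\cdots x_J$ comes from the sets $F$ that contain exactly one lift of each edge of $\Theta$. If such an $F$ has a node of degree one other than $s,t$, its pendant edge is irrelevant to the connection, and $\dom(F)=0$. Otherwise, consider a vertex $z\ne s,t$ of $\Theta$. It has degree two or three, so the edges of $F$ at $z$ must all end at the same node over $z$. Thus $F$ is a copy of $\Theta$, and its nodes describe a solution of the linear system. Conversely, each solution gives one such copy. The coefficient is therefore $\dom(\Theta)$ times the number of solutions.

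To see that $\dom(\Theta)\ne0$, let $\operatorname{rk}$ be the rank function of the cycle matroid of $\Theta+st$. Then $\mathbf 1[s\leftrightarrow t\text{ in }F]=1+\operatorname{rk}(F)-\operatorname{rk}(F+st)$, and so
\[
\dom(\Theta)=\pm\sum_{A\subseteq E(\Theta)+st}(-1)^{|A|}\operatorname{rk}(A).
\]
Up to sign, this is Crapo's beta invariant, which is positive for every connected matroid with at least two elements \cite{crapo}. The matroid is connected because $\Theta+st$ is $2$-connected. We conclude that the coefficient of $x_1\cdots x_J$ in $P_0-P_\tau$ is a nonzero integer.

\emph{Step 4: interpolation.} By Lagrange interpolation, the linear coefficient of a univariate polynomial of degree at most four is a linear combination of its values at $x_0,bx_0,\dots,b^4x_0$. Since $b<1$ and $x_0\ge c$, the absolute values of the weights sum to at most a constant $A$. Apply this in each of the $J$ variables. It follows that
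\[
|P_0(\mathbf x)-P_\tau(\mathbf x)|\ge A^{-J}\quad\text{for some }\mathbf x\in\{x_0,bx_0,\dots,b^4x_0\}^J .
\]

Replace the $j$th edge $zz'$ of $\Theta$ by the cable with transmission probability $x_j$. Name its ends so that $\var(z')\subseteq\var(z)$, and give the interior of the cable the mark of $z$. In a lift, this replaces each lift of the edge by its own copy of the cable. Finally attach unmarked cables at $s$ and $t$, and lengthen one of them by a path of constant length whose transmission probability is at most $b_c/4$. The two free ends are the terminals of $\Gamma$.

The added parts multiply both connection probabilities by the same factor, which lies in $[c,b_c/4]$. This proves (a) and (b). For (c), take a ball of radius less than $L/2$ that contains a marked vertex. Because of the outer cables, it lies inside one copy of $\Gamma$. It cannot contain both ends of a cable, so it lies within the cables at a single vertex of $\Theta$. Their marks involve at most three variables.
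\end{proof}

\end{document}
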